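# A Zero–One Law for Social Balance under Homophily and Influence with Small Salience Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Cisneros-Velarde, Chen, Friedkin and Bullo introduced two bounded models for the signed appraisals in a group of $n$ individuals, one driven by homophily and one by influence. They concluded from simulations that homophily is the more general cause of social balance. We prove this when the attention paid to each individual is multiplied, at every step, by an independent log-normal factor of small amplitude $\eta$. Under homophily, for every $n$, every $\eta>0$ and every initial matrix without zero entries, balance is reached almost surely in finite time. Under influence, suppose that the initial appraisals are independent and uniform on $[-1,1]$, and that $e^{-(\log n)^p}\le\eta\le 1/n$ for a fixed $p\ge2$. Then, for large $n$, with probability at least $1-e^{-(\log n)^p}$ the network is never balanced and all appraisals tend to zero. Without noise we prove a weaker statement: with the same probability, influence drives all appraisals held by some individual below $e^{-(\log n)^p}$, and balance does not occur earlier.

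## 1 Introduction

**Motivation and problem description.** A complete signed network is socially balanced if it consists of one friendly faction or of two mutually hostile ones [2, 3]. Mei et al. [1] asked which interpersonal mechanism produces this structure. They let a matrix $X$ of appraisals evolve by homophily,
$$X(t+1)=\operatorname{diag}(|X(t)|\mathbf 1)^{-1}X(t)X(t)^\top,$$
or by influence,
$$X(t+1)=\operatorname{diag}(|X(t)|\mathbf 1)^{-1}X(t)X(t).$$
They proved that balance is reached exactly when the appraisals eventually stay away from zero. For influence they also assumed an initial matrix that is symmetric up to row scaling.

Whether this *non-vanishing condition* holds was left to simulation. From independent uniform appraisals, homophily reached balance in every run, while the success rate of influence fell towards zero as $n$ grew [1, Section 5.1]. This contrast is the basis of their main sociological conclusion. We prove it for both models under a small random perturbation of the attention weights.

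**Literature review.** The continuous-time model $\dot X=X^2$ goes back to Kułakowski et al. [4]. Marvel et al. [5] analyzed it for symmetric random initial data. The closest precedent for our dichotomy is due to Traag, Van Dooren and De Leenheer [6]. They showed that $\dot X=XX^\top$ generically leads to balance. They also showed that the blow-up profile of $\dot X=X^2$ is the product of a left and a right eigenvector, whose signs need not agree. Both equations are solved in closed form. The row normalization that keeps the models of [1] bounded changes the eigenvectors at every step, so that method is not available here.

Later work includes gradient flows [7] and a coupled appraisal–opinion model whose convergence theorem again involves a non-vanishing condition [8]. Almost-sure convergence is proved in [9] for gossip dynamics with appraisals in $\{-1,0,1\}$, by treating the randomness as a control. We use that idea too, but our state space is not finite and no bounded control sequence works from every state. See [10] for a recent review. We know of no earlier proof of either half of the observation in [1], with or without noise.

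Our analysis of influence uses the matrix concentration theory of [11, 12]. It is guided by the invariant subspaces of the circular operator [13] and by delocalization results for eigenvectors and almost eigenvectors [14, 15]. We also adapt Lindeberg's replacement method in the form of [16] and Wegner's averaging argument [17]. The induction over time is in the spirit of the avalanche principle [18].

**Contributions.** The perturbation, defined in Section 2, has amplitude $\eta$. It preserves boundedness, scale invariance and the balanced equilibria of [1].

First, for every $\eta>0$ we determine the outcome of the homophily-based model from every initial matrix without zero rows (Theorem 3.3). Almost surely, each component of an explicit graph becomes a complete balanced network. No non-vanishing hypothesis is needed.

Second, for the uniform initial data used in [1] and $e^{-(\log n)^p}\le\eta\le1/n$, the probability that the influence-based model is *ever* balanced decays faster than every power of $n$ (Theorem 4.5(i)). Together these results give a zero–one law. The main new ingredient concerns high powers of a random matrix: every slowly contracted left direction disagrees in sign with every slowly contracted right direction on a constant fraction of the coordinates.

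Third, for the unperturbed influence-based model with the same initial data, with high probability some individual's appraisals become quasi-polynomially small, and balance does not occur earlier (Theorem 4.5(ii)). We do not prove the full zero–one law at $\eta=0$.

**Organization.** Section 2 defines the models. Sections 3 and 4 treat homophily and influence. Section 5 compares them, and Section 6 concludes. The Appendix proves the random matrix statement.

## 2 Notations and basic concepts

**Notations.** We write $X_{i*}$ for row $i$ of $X$, $|X|$ for its entrywise absolute value, and $|X|_{\max}=\max_{i,j}|X_{ij}|$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $s_{\min}$ is the least singular value. The restriction of a vector $x$ to an index set $J$ is $x_J$. For a positive vector $g$, put $\kappa(g)=\max_kg_k/\min_kg_k$. Positive constants $c,C$ may change from line to line.

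**Appraisal matrices and social balance.** The entry $X_{ij}$ is the appraisal of $j$ by $i$. We call $X$ *balanced* if $\operatorname{sign}(X)=bb^\top$ for some $b\in\{-1,1\}^n$. This is equivalent to the triadic definition [1, Lemma 2.2].

**Definition 2.1 (Models with salience noise).** For a matrix $X$ without zero rows and a positive vector $g$, let
$$W(X,g)=\operatorname{diag}(|X|g)^{-1}X\operatorname{diag}(g).$$
Fix $\eta\ge0$ and put $g_k(t)=e^{\eta\zeta_k(t)}$, where the $\zeta_k(t)$ are standard Gaussian variables, independent of each other and of $X(0)$. The homophily-based and influence-based models are, respectively,
$$X(t+1)=W(X(t),g(t))\,X(t)^\top, \tag{1}$$
$$X(t+1)=W(X(t),g(t))\,X(t). \tag{2}$$

**Remark 2.2 (Interpretation).** The factor $g_k(t)$ measures how salient individual $k$ is at time $t$. It changes no sign, and $|W|$ remains row-stochastic. The balanced equilibria found in [1] are fixed for every $g$. At $\eta=0$ we recover the models of [1].

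The next lemma carries over arguments from [1].

**Lemma 2.3 (Basic properties).** Both models commute with positive scaling and with conjugation by diagonal sign matrices. In both, $|X(t)|_{\max}$ is non-increasing, and a balanced matrix keeps its sign pattern forever. Under (1), a balanced trajectory converges almost surely to $\alpha bb^\top$ with $\alpha>0$.

*Proof.* The symmetries are immediate. Each new entry is a signed convex combination of old entries, which gives the monotonicity.

After conjugation, a balanced matrix is positive. It stays positive, and its least entry $m$ does not decrease. Let $M$ be its largest entry and let $X_{pq}(t)=m$. Two steps of (1) give
$$X_{ij}(t+2)\le M-W_{ip}(t+1)W_{jq}(t)(M-m).$$
Every weight is at least $m/(nM\kappa)$. So $M-m$ shrinks by a fixed factor whenever $\kappa\le2$ at two consecutive steps, which happens infinitely often almost surely. ∎

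**Lemma 2.4 (No cancellation).** Let $\eta>0$ and $\varrho=e^{\eta^2/2}/\eta$. For fixed vectors $u_1,\dots,u_n$, not all zero, and any norm,
$$\mathbb P\Big(\Big\|\sum_kg_ku_k\Big\|\le s\max_k\|u_k\|\Big)\le\varrho s.$$

*Proof.* Let $u_l$ have the largest norm, and condition on all $g_k$ with $k\ne l$. The event confines $g_l$ to an interval of length $2s$. The density of $g_l$ is at most $\varrho/2$. ∎

In particular, for $\eta>0$ both models are almost surely defined for all time.

## 3 Homophily-based Model

In this section $n$ and $\eta>0$ are fixed. Write one step of (1) as $X^+=f(X,g)$, so that
$$X^+_{ij}=\frac{S_{ij}}{d_i},\qquad S_{ij}=\sum_kX_{ik}g_kX_{jk},\qquad d_i=\sum_k|X_{ik}|g_k. \tag{3}$$
Let $\mathcal X$ be the set of matrices without zero entries. It is almost surely invariant by Lemma 2.4.

**Definition 3.1 (Overlap graph).** The overlap graph of $X$ joins $i$ and $j$ if $X_{ik}X_{jk}\ne0$ for some $k$.

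The main difficulty is that the group might drift apart into subgroups with ever weaker ties. To exclude this, fix disjoint non-empty *blocks* $I_1,\dots,I_q$ with union $A$, where $I_1\ne\{1,\dots,n\}$. Write $i\equiv j$ if $i$ and $j$ lie in the same block. Define
$$\theta(X)=\min_{i\equiv j}X_{ij},\qquad \epsilon(X)=\max_{i\in A,\ j\not\equiv i}|X_{ji}|,$$
$$\beta(X)=\max_{i\in A,\ j\notin A}|X_{ij}|,\qquad \lambda(X)=\max_{i,j\notin A}|X_{ij}|.$$
Empty maxima are zero. Note that $\epsilon>0$ on $\mathcal X$.

**Lemma 3.2 (Weak ties grow).** For every $a\in(0,1/2)$ there is $\delta>0$ with the following property. Suppose that $X(0)\in\mathcal X$ satisfies $|X(0)|_{\max}\le1$, $\theta\ge2a$ and $\epsilon,\beta,\lambda<\delta$. Then with probability at least $1/2$ the trajectory reaches a state with $\theta\ge a$ and $\epsilon\ge\delta$.

*Proof.* Constants depend on $n,\eta,a$ but not on $\delta$. Let $\tau$ be the first time at which $\epsilon\ge\delta$ or $\theta<a$. In Steps 1 and 2, $X$ is a state visited before $\tau$, and probabilities refer to the next salience vector $g$.

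*Step 1: one-step estimates.* Since $|X^+_{ij}|\le\max_k|X_{jk}|$, we have $\lambda^+\le\max(\lambda,\epsilon)$. Hence all entries in the rows outside $A$ have modulus at most $\delta$. For $i\in A$,
$$\frac{|X_{ik}|}{n\kappa}\le|W_{ik}|\le\frac{\kappa|X_{ik}|}{a}. \tag{4}$$
So row $i$ puts weight at most $C\kappa(\epsilon+\beta)$ outside its block, and at most $C\kappa\beta$ outside $A$. Together with $X^+_{ij}=(d_j/d_i)X^+_{ji}$, this gives
$$\theta^+\ge\theta-C\kappa(\epsilon+\beta),\qquad \beta^+\le\epsilon+C\kappa\delta\beta,\qquad \beta^+\le C\kappa\delta\epsilon^+. \tag{5}$$

Choose $i_0\in A$ and $j_0\not\equiv i_0$ with $|X_{j_0i_0}|=\epsilon$. Put $\xi=|S_{j_0i_0}|/(n\epsilon\max_kg_k)$. Then
$$\epsilon^+\ge\xi\epsilon,\qquad\text{and}\qquad\epsilon^+\ge\xi\epsilon/\delta\quad\text{if }j_0\notin A. \tag{6}$$
The coefficient of $g_{i_0}$ in $S_{j_0i_0}$ has modulus at least $a\epsilon$. By Lemma 2.4,
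$$\mathbb P(\xi\le s)\le\mathbb P(\max_kg_k>s^{-1/2})+C\sqrt s\le C\sqrt s.$$
Thus $L=\max(0,-\log\xi)$ has a uniformly exponential tail.

*Step 2: a potential with positive drift.* We measure how coherent the signs of the weak ties are. Let $I,J$ range over distinct blocks and $s$ over $\pm1$. Put
$$\nu=\max_{I,J,s}\ \max_{j\in J}\ \min_{i\in I}sX_{ij},\qquad \mu=\max_{I,J,s}\ \min_{i\in I,\,j\in J}\min(sX_{ij},sX_{ji}).$$
Both are at most $\epsilon$. Call $X$ *regular* if $\beta\le\epsilon$. For large constants $K_1<K_2$, define
$$\psi=\begin{cases}\max(\epsilon,K_1\nu,K_2\mu)&\text{if $X$ is regular},\\ \epsilon/K_1&\text{otherwise},\end{cases}$$
and $\Delta=\min\{\log(\psi^+/\psi),\log K_2\}$. We claim that, for all small $\delta$,
$$\mathbb E\Delta\ge c>0. \tag{7}$$

By (6), $\Delta\ge-L-\log(K_1K_2)$ always. So discarding the event $\{\kappa>\delta^{-1/3}\}$ changes the expectation bounds below by $o(1)$ as $\delta\to0$, uniformly in $X$. Off this event, $X^+$ is regular by (5).

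For $R\ge1$, let $\mathcal B_l(R)$ be the event that $R\le g_l\le2R$ and $g_k\le1$ for all $k\ne l$. It has positive probability, and on it every $d_i$ is at most $2nR$. Note also that if $X$ is regular and $i,j$ lie in different blocks, then $|X_{ik}X_{jk}|\le\epsilon$ for every $k$.

*Case 1: $X$ is irregular, or $\psi=\epsilon$ and $j_0\notin A$.* By (6), $\Delta\ge\log K_1-L$ once $\delta\le1/K_1$.

*Case 2: $X$ is regular, $\psi=\epsilon$ and $j_0\in A$.* Let $s=\operatorname{sign}X_{j_0i_0}$ and $R=2n/a$. On $\mathcal B_{i_0}(R)$, every $i\equiv i_0$ satisfies
$$sS_{ij_0}\ge aR\epsilon-n\epsilon=aR\epsilon/2.$$
Hence $\nu^+\ge a\epsilon/(4n)$ and $\Delta\ge\log(aK_1/(4n))$. Off that event, $\Delta\ge-L$. We fix $K_1$ so large that the lower bounds in Cases 1 and 2 have mean at least one.

*Case 3: $X$ is regular and $\psi=K_1\nu$.* Let $I,J,s,j$ attain $\nu$, and put $R=2nK_1/a$. On $\mathcal B_j(R)$, all $i\in I$ and $j'\in J$ satisfy
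$$sS_{ij'}\ge aR\nu-n\epsilon\ge aR\nu/2.$$
Since $S$ is symmetric, $\mu^+\ge a\nu/(4n)$, and so $\Delta\ge\log(aK_2/(4nK_1))$. Off that event, $\Delta\ge-L-\log K_1$. We fix $K_2$ so large that this lower bound has mean at least one.

*Case 4: $X$ is regular and $\psi=K_2\mu$.* Let $I,J,s$ attain $\mu$, and take $i\in I$, $j\in J$. Split the sum $sX^+_{ij}=\sum_ksW_{ik}X_{jk}$ over $I$, over $J$, and over the remaining indices. By (4),
$$sX^+_{ij}\ge(1-C\kappa\epsilon)\mu+\frac{a\mu}{n\kappa}-C\kappa\epsilon^2.$$
The same holds with $i$ and $j$ exchanged. Since $\epsilon^2\le K_2\delta\mu$ and $\kappa\le\delta^{-1/3}$, we get $\Delta\ge\log(1+a/(2n\kappa))$ for small $\delta$.

These cases prove (7).

*Step 3: summation.* Let $\bar\psi=\min(\psi,K_2^2\delta)$. Before $\tau$ we have $\psi\le K_2\delta$. So (7) and Jensen's inequality give
$$\mathbb E\log\bar\psi^+\ge\log\bar\psi+c,\qquad\mathbb E\bar\psi^+\ge e^c\bar\psi.$$
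Sum these up to $\tau$, using that $\bar\psi\le K_2^2\delta$. The first gives $\mathbb E\tau<\infty$. The second gives $\mathbb E\sum_{t<\tau}\psi(t)\le C\delta$, and hence $\mathbb E\sum_{t<\tau}\epsilon(t)\le C\delta$.

The middle inequality in (5) now yields $\mathbb E\sum_{t<\tau}\beta(t)\le C\delta$ for small $\delta$. By the first inequality in (5), the total decrease of $\theta$ up to time $\tau$ has mean at most $C\delta$. For small $\delta$ it is at most $a$ with probability at least $1/2$. On this event $\theta(\tau)\ge a$, so $\epsilon(\tau)\ge\delta$. ∎

**Theorem 3.3 (Almost-sure balance under homophily).** Let $\eta>0$ and let $X(0)$ have no zero rows. Under (1), almost surely:

1. From some finite time on, $X(t)$ is block diagonal up to relabeling, with one balanced block for each component of the overlap graph of $X(0)$.
2. Each block converges to a matrix $\alpha bb^\top$ with $\alpha>0$ and $b$ a sign vector.

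In particular, if the overlap graph is connected, then almost surely the network is balanced in finite time and the non-vanishing condition holds.

*Proof.* By (3), entries between different components vanish from time one on. For almost every $g$, the nonzero entries of $X^+$ are the diagonal ones and those on edges of the overlap graph. The new overlap graph therefore joins all pairs that were at distance at most two. After $n$ steps, each component almost surely carries a block without zero entries, and these blocks evolve separately. By Lemma 2.3, it suffices to prove that balance is reached almost surely from every $X\in\mathcal X$.

Let $\pi(X)$ be the probability of reaching balance from $X$. By Lévy's zero–one law, $\pi(X(t))$ converges to the indicator of that event. It is thus enough to show that $\inf_{\mathcal X}\pi>0$. Suppose not.

Let $\mathcal Z$ be the set of nonzero limits of sequences $X_r\in\mathcal X$ with $\pi(X_r)\to0$. It is non-empty by scale invariance. Among the sets of nonzero rows of members of $\mathcal Z$, choose one, $A$, of largest size. Let $\mathcal Z_A$ consist of the members whose rows in $A$ are nonzero. By maximality, their other rows vanish.

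If $Z\in\mathcal Z_A$ and $g$ is positive, then $f(Z,g)\in\mathcal Z_A$, with the convention that zero rows stay zero. To see this, take $X_r\to Z$ with $\pi(X_r)\to0$. We have $\pi(X_r)=\mathbb E\pi(X_r^+)$, and the saliences have full support. So along a subsequence there are $g_r\to g$ with $f(X_r,g_r)\in\mathcal X$ and $\pi(f(X_r,g_r))\to0$. These matrices are bounded. Any limit point agrees with $f(Z,g)$ on the rows in $A$, which have positive diagonal entries. It therefore lies in $\mathcal Z_A$ and equals $f(Z,g)$.

Choose $Z\in\mathcal Z_A$ whose overlap graph on $A$ has the fewest components, say $I_1,\dots,I_q$. After $n$ steps with generic saliences, $Z$ has no zero entries on the blocks $I_l\times I_l$ and vanishes elsewhere. Next give one member $k$ of each block a very large salience. Within that block the new signs are $\operatorname{sign}(Z_{ik})\operatorname{sign}(Z_{jk})$, so the block is balanced. After conjugation and scaling, we may assume that all blocks of $Z$ are positive and that $|Z|_{\max}=1/2$.

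If $I_1$ is the whole group, then $\pi=1$ near $Z$, a contradiction. Otherwise apply Lemma 3.2, with $a=\theta(Z)/3$, to a sequence $X_r\to Z$ with $\pi(X_r)\to0$. For large $r$, the trajectory enters the compact set
$$\mathcal V=\{X:|X|_{\max}\le1,\ \theta(X)\ge a,\ \epsilon(X)\ge\delta\}$$
with probability at least $1/2$. By the strong Markov property, $\inf_{\mathcal V\cap\mathcal X}\pi=0$. Hence $\mathcal V$ contains some $Z'\in\mathcal Z$.

Since $\theta(Z')\ge a$, we have $Z'\in\mathcal Z_A$, and each $I_l$ is connected in its overlap graph. Also $Z'_{ji}\ne0$ for some $i\in A$ and $j\not\equiv i$. This forces $j\in A$, and $Z'_{ji}Z'_{ii}\ne0$ joins two blocks. So $Z'$ has fewer than $q$ components, a contradiction. ∎

## 4 Influence-based Model

From now on, the entries of $X(0)$ are independent and uniform on $[-1,1]$. Fix $p\ge2$ and put
$$\Lambda=(\log n)^p,\qquad H=\sqrt{3/n}\,X(0).$$
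Let $N=2^{t_0}$ be the least power of two with $N\ge\Lambda^9$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-n^c}$, for some $c>0$ and all large $n$.

We use two standard facts [19]. First, $\|H\|\le3$ w.o.p. Second, a uniform variable is a Lipschitz image of a Gaussian one, so every $F$ that is $L$-Lipschitz in the Frobenius norm satisfies
$$\mathbb P(|F(H)-\mathbb EF(H)|>u)\le2e^{-cnu^2/L^2}. \tag{8}$$
The same holds around a median. If $F$ is Lipschitz only on a set that contains $H$ w.o.p., we apply (8) to a Lipschitz extension with the same bounds.

**Definition 4.1 (Slow chains).** A slow chain for $H$ is a sequence $x_0,\dots,x_N\in\mathbb R^n$ with
$$\|x_N\|=1,\qquad\|x_0\|\le e^{\sqrt N/8},\qquad\|x_j-Hx_{j-1}\|\le2n^{-1/3}\|x_j\|\quad(1\le j\le N).$$
Let $\mathcal C(H)$ be the set of endpoints $x_N$ of slow chains.

**Proposition 4.2 (Left and right directions disagree).** There is an absolute constant $c_*\in(0,1/2]$ such that w.o.p.:

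1. $\|H^j\|\le N^3$ for all $j\le N$.
2. All $a\in\mathcal C(H)$ and $b\in\mathcal C(H^\top)$ satisfy $\sum_i|a_ib_i|\ge c_*$. Moreover, $\|b_J\|_1\ge c_*\|b\|_1$ both for $J=\{i:a_ib_i>0\}$ and for $J=\{i:a_ib_i<0\}$.

The proof is in the Appendix. We will show that the dynamics stays trapped in these two sets of directions. Put
$$G_t=\operatorname{diag}(g(t)),\qquad D_t=\operatorname{diag}(|X(t)|g(t)),\qquad \Gamma_t=\prod_{s<t}D_s^{-1},\qquad Y_t=\Gamma_t^{-1}X(t).$$
Then $Y_t$ has the same signs as $X(t)$, and (2) becomes
$$Y_{t+1}=Y_tG_t\Gamma_tY_t,\qquad\Gamma_{t+1}=\operatorname{diag}(|Y_t|g(t))^{-1}. \tag{9}$$

**Lemma 4.3 (The first $t_0$ steps).** Let $0\le\eta\le1/n$. Then w.o.p. the trajectory is defined up to time $t_0$, and every $v\ne0$ with
$$\|Y_{t_0}v\|\ge e^{-\sqrt N/9}\|Y_{t_0}\|\,\|v\|$$
satisfies $Y_{t_0}v/\|Y_{t_0}v\|\in\mathcal C(H)$. The same holds for $Y_{t_0}^\top$ and $\mathcal C(H^\top)$.

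*Proof.* We first estimate the row norms of $H^j$ for $1\le j\le N$. On the set in Proposition 4.2(1), the map $H\mapsto H^j$ is $N^7$-Lipschitz in the Frobenius norm. The complement contributes negligibly to the moments below, since $\|H^j\|\le(3n)^{N/2}$ always.

The entry $Z=(H^j)_{12}$ has a symmetric law, so (8) gives $\mathbb EZ^4\le CN^{28}n^{-2}$. Expand $\mathbb EZ^2$ over pairs of paths. All terms are non-negative, and each of the $n^{j-1}$ diagonal terms is at least $n^{-j}$. Hence $\mathbb EZ^2\ge1/n$, and Hölder's inequality gives $\mathbb E|Z|\ge cN^{-14}n^{-1/2}$.

The rows of $H^j$ therefore have a common expected $\ell_1$ norm $\rho_j\ge cN^{-14}\sqrt n$. By (8), w.o.p. all these norms equal $\rho_j(1+O(n^{-2/5}))$. Also, w.o.p. $|\log g_k(t)|\le n^{-1/2}$ for all $k$ and all $t\le t_0$.

Let $\delta_t$ be the larger of $n^{-2/5}$ and $\max_{s\le t}\big\|G_s\Gamma_s/\|\Gamma_s\|-I\big\|$. By (9), $Y_t$ is a positive multiple of a product $\tilde Y_t$ of $2^t$ copies of $H$, separated by diagonal matrices within $\delta_t$ of $I$. As long as $\delta_t\le n^{-1/3}$, expanding this product gives
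$$\|\tilde Y_t-H^{2^t}\|\le N^3\big((1+N^3\delta_t)^N-1\big)\le2N^7\delta_t.$$
So all rows of $\tilde Y_t$ have $\ell_1$ norm $\rho_{2^t}(1+O(N^{21}\delta_t))$. By (9), $\delta_{t+1}\le N^{22}\delta_t$. Since $\delta_0=n^{-2/5}$ and $N^{22t_0}=n^{o(1)}$, induction gives $\delta_{t_0}\le n^{-1/3}$. Thus
$$\tilde Y_{t_0}=H\Theta_{N-1}H\cdots\Theta_1H,\qquad\|\Theta_j-I\|\le n^{-1/3},\qquad\|\tilde Y_{t_0}\|\ge N^{-15}.$$

Given $v$, set $x_0=v/\|\tilde Y_{t_0}v\|$ and $x_j=\Theta_jHx_{j-1}$, with $\Theta_N=I$. Then $\|x_0\|\le N^{15}e^{\sqrt N/9}$, so this is a slow chain. The transposed statement follows in the same way. ∎

After time $t_0$ we no longer show that $\Gamma_t$ is nearly scalar. The next estimate takes the place of that information.

**Lemma 4.4 (Transversality).** Let $\eta>0$ and $U,V\in\mathbb R^{n\times d}$. Suppose that $\max_i|(Ux)_i(Vy)_i|\ge\mu>0$ for all unit vectors $x,y$. Then
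$$\mathbb P\big(s_{\min}(V^\top\operatorname{diag}(g)U)\le s\big)\le n\varrho s/\mu.$$

*Proof.* Put $M(g)=V^\top\operatorname{diag}(g)U$ and $\sigma(g)=s_{\min}(M(g))$. Suppose $M(g)$ is singular, with right and left null vectors $x,y$. Changing a coordinate $g_i$ with $(Ux)_i(Vy)_i\ne0$ raises the rank. So $\det M$ is not the zero polynomial, and $\sigma>0$ almost everywhere.

The function $\sigma$ is Lipschitz. Consider a point where it is positive and differentiable, with unit singular vectors $x,y$. The function $g'\mapsto\|M(g')x\|$ touches $\sigma$ from above there. Hence $\partial_i\sigma=(Ux)_i(Vy)_i$, and some partial derivative has modulus at least $\mu$.

Now fix all coordinates except $g_i$. The determinant of $\begin{pmatrix}uI&M\\M^\top&uI\end{pmatrix}$ has degree at most two in $g_i$. It vanishes identically for only finitely many $u$. So almost every level of $\sigma$ is attained at most twice, and the area formula gives
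$$\int\mathbf 1_{\{\sigma\le s\}}|\partial_i\sigma|\,dg_i\le2s.$$
Therefore $\mathbb P(\sigma\le s,\ |\partial_i\sigma|\ge\mu)\le\varrho s/\mu$. Sum over $i$. ∎

**Theorem 4.5 (Failure of balance under influence).** Fix $p\ge2$ and put $\Lambda=(\log n)^p$. Let the entries of $X(0)$ be independent and uniform on $[-1,1]$. For all $n\ge n_0(p)$, model (2) has the following properties.

(i) If $e^{-\Lambda}\le\eta\le1/n$, then with probability at least $1-e^{-\Lambda}$ the matrix $X(t)$ is unbalanced for every $t\ge0$, and $X(t)\to0$.

(ii) If $\eta=0$, then with probability at least $1-e^{-\Lambda}$ there is a time $T\le C\Lambda$ such that $\min_i\|X_{i*}(T)\|_1<e^{-\Lambda}$ and $X(t)$ is unbalanced for every $t<T$.

*Proof.* We work on the events of Proposition 4.2 and Lemma 4.3. They depend only on $X(0)$ and the saliences before time $t_0$.

Call column $j$ *large* at time $t$ if $\max_i|X_{ij}(t)|\ge|X(t)|_{\max}/2$. Call the time $t$ *split* if, after normalization, every row of $Y_t$ lies in $\mathcal C(H^\top)$ and every large column of $Y_t$ lies in $\mathcal C(H)$.

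In a balanced matrix, any row and any column have equal or opposite sign patterns. So $X(t)$ is unbalanced at a split time, by Proposition 4.2. Moreover, if $j$ is large, then the positive terms and the negative terms of $\sum_kW_{ik}X_{kj}$ each carry $|W_{i*}|$-weight at least $c_*/\kappa(g(t))$. Hence, at a split time,
$$|X(t+1)|_{\max}\le\big(1-c_*/\kappa(g(t))\big)|X(t)|_{\max}. \tag{10}$$

*Proof of (i).* Balance is absorbing, and almost surely $\kappa(g(t))\le2$ infinitely often. It therefore suffices to show that all times $t\ge t_0$ are split. Put $\Lambda_t=\Lambda+t$ and note that $\varrho\le2e^{\Lambda}$.

*Step 1: crude bounds for all time.* With overwhelming probability, $|\log g_k(t)|\le\Lambda_t$ for all $k$ and $t$, and all initial rows have $\ell_1$ norm at least one. Row $i$ of $X(t+1)$ is
$$\frac{\sum_kg_k(t)X_{ik}(t)X_{k*}(t)}{\sum_kg_k(t)|X_{ik}(t)|}.$$
Apply Lemma 2.4 to the numerator, conditionally on the past, with $s=e^{-4\Lambda_t}$. Outside an event of probability at most $2ne^{-3\Lambda_t}$, we get
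$$\min_i\|X_{i*}(t+1)\|_1\ge e^{-6\Lambda_t}\min_i\|X_{i*}(t)\|_1.$$
Since $|X(t)|_{\max}\le1$, iteration gives $\|D_t^{\pm1}\|\le e^{C\Lambda_t^2}$. Consequently
$$\|\Gamma_t^{\pm1}\|\le e^{C\Lambda_t^3},\qquad\|Y_t\|\le e^{C\Lambda_t^3}, \tag{11}$$
and all rows and large columns of $Y_t$ have norm at least $e^{-C\Lambda_t^3}$.

*Step 2: nested sets of directions.* Let $K_t=e^{\Lambda_t^4}$. As $n\to\infty$, uniformly in $t$, we have $e^{C\Lambda_t^3}=K_t^{o(1)}$ and $K_{t+1}=K_t^{1+o(1)}$. Define
$$\mathcal L_t=\{Y_tv:\|Y_tv\|=1,\ \|v\|\le K_t\},$$
and define $\mathcal R_t$ in the same way from $Y_t^\top$. By Step 1, these sets contain the normalized large columns and the normalized rows of $Y_t$, respectively. It remains to prove that
$$\mathcal L_t\subset\mathcal C(H),\qquad\mathcal R_t\subset\mathcal C(H^\top)\qquad\text{for all }t\ge t_0. \tag{12}$$
At $t=t_0$ this follows from Lemma 4.3, because $K_{t_0}\|Y_{t_0}\|\le e^{2\Lambda^4}\le e^{\sqrt N/9}$.

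Condition on a past for which (12) and the bounds of Step 1 on $\Gamma_t$ and $Y_t$ hold. Let $U$ and $V$ collect the left and right singular vectors of $Y_t$ with singular values at least $K_t^{-1/2}$. There is at least one such value. Unit vectors in the ranges of $U$ and $V$ belong to $\mathcal L_t$ and $\mathcal R_t$, respectively.

By Proposition 4.2, Lemma 4.4 applies to $\Gamma_tU$ and $V$ with $\mu=c_*/(n\|\Gamma_t^{-1}\|)$. Write $B=G_t\Gamma_t$. Outside an event of conditional probability at most $e^{-2\Lambda_t}$,
$$s_{\min}(V^\top BU)\ge e^{-C\Lambda_t^3}. \tag{13}$$

Take $a\in\mathcal L_{t+1}$. By (9), $a=Y_tBY_tv$ with $\|v\|\le K_{t+1}$. Write $Y_tv=Ux+e$ with $U^\top e=0$. The definition of $U$ and $V$, together with $\|a\|=1$, gives
$$\|e\|\le K_t^{-1/2}K_{t+1},\qquad\|V^\top B(Ux+e)\|\le K_t^{1/2}.$$
Since $\|B\|=K_t^{o(1)}$, (13) gives $\|x\|\le K_t^{1/2+o(1)}$. Hence
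$$\|BY_tv\|\le K_t^{1/2+o(1)}\le K_t,$$
so $a\in\mathcal L_t$. Thus $\mathcal L_{t+1}\subset\mathcal L_t$. The matrix $U^\top BV$ has the same singular values as $V^\top BU$, so the transposed argument gives $\mathcal R_{t+1}\subset\mathcal R_t$. This proves (12) by induction.

The total probability discarded is at most
$$e^{-n^c}+\sum_{t\ge0}\big(2ne^{-3\Lambda_t}+e^{-2\Lambda_t}\big)\le e^{-\Lambda}.$$

*Proof of (ii).* Lemma 4.3 applies to the row and the column through an entry of $Y_{t_0}$ of largest modulus. So $X(t_0)$ is unbalanced, and hence so are all earlier states.

Let $T$ be the first time at which some row has $\ell_1$ norm below $e^{-\Lambda}$, and put $T_1=t_0+\lceil2\Lambda/c_*\rceil$. Consider $t_0\le t<\min(T,T_1)$. For all $s\le t$ we have $\|\Gamma_s^{\pm1}\|,\|Y_s\|\le e^{C\Lambda^2}$. By (9),
$$Y_t=Y_{t_0}Q=Q'Y_{t_0},\qquad\|Q\|,\|Q'\|\le e^{C\Lambda^3}.$$
All rows and large columns of $Y_t$ have norm at least $e^{-C\Lambda^2}$. Since $\Lambda^3=o(\sqrt N)$, Lemma 4.3 shows that $t$ is split.

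If $T>T_1$, then (10) gives $|X(T_1)|_{\max}\le e^{-2\Lambda}<e^{-\Lambda}/n$, a contradiction. So $T\le T_1$, and all states before $T$ are unbalanced. ∎

## 5 Further discussion

### 5.1 Comparison of the two models

**Corollary 5.1 (Zero–one law).** Let the initial appraisals be independent and uniform on $[-1,1]$. Let $p\ge2$, $n\ge n_0(p)$ and $e^{-(\log n)^p}\le\eta\le1/n$. Then
$$\mathbb P(\text{homophily reaches balance})=1,\qquad\mathbb P(\text{influence reaches balance})\le e^{-(\log n)^p}.$$
Under homophily, two factions emerge with probability $1-2^{1-n}$.

*Proof.* Combine Theorems 3.3 and 4.5. The law of the trajectory is invariant under sign conjugation, so the $2^{n-1}$ balanced sign patterns are equally likely. Exactly one of them has a single faction. ∎

Theorem 3.3 also proves, for $\eta>0$, the merging of isolated subgroups seen in the simulations of [1, Section 5.2]. If $X_{jj}\ne0$, then any link from $i$ to $j$ is an edge of the overlap graph. So balanced subgroups that are connected by links of any signs and strengths merge almost surely.

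### 5.2 The role of the noise

In Theorem 4.5(i), the noise only excludes near-exact cancellations. The proof uses independence, a density bound $e^{\Lambda+t}$ at time $t$, and the stated bounds on $|\log g_k(t)|$. It therefore also applies when $g_k(t)$ is uniform on $[1-e^{-\Lambda-t},1+e^{-\Lambda-t}]$. The sum of these perturbations over all time is smaller than every negative power of $n$.

In Theorem 3.3, the noise does more. The proof uses its unbounded support and gives no useful bound on the time to balance when $\eta$ is small.

## 6 Conclusion

With small log-normal salience noise, homophily almost surely balances every group with a connected overlap graph. In the noise range of Theorem 4.5, influence drives a large group with independent uniform appraisals to indifference, with high probability and without ever passing through balance. This establishes, for the perturbed models, the comparison that Mei et al. drew from simulations. We have not settled the all-time statements at $\eta=0$, the influence-based model with symmetric initial data or $\eta>1/n$, or the speed of convergence under homophily.

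## Appendix: Proof of Proposition 4.2

Let $\ell$ and $r$ be the two left creation operators on the full Fock space over $\mathbb C^2$. They are isometries whose ranges are orthogonal to each other and to the vacuum vector $\Omega$. The operator
$$h=\ell+r^*$$
is a standard circular element, and the vacuum state is a faithful trace on the $C^*$-algebra it generates [20]. We prove inequalities for $h$ and transfer them to $H$.

We use the following theorem of Brailovskaya and van Handel [12, Section 2.3.2]. Let $Z=Z_0+\sum_iZ_i$ be a sum of $d\times d$ self-adjoint matrices. Suppose that $Z_0$ is deterministic and that the $Z_i$ are independent, centered and of norm at most $R$. Put $\sigma^2=\|\mathbb E(Z-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. Let $Z_{\rm free}$ have jointly semicircular entries with the same mean and covariance. Then, with probability at least $1-2de^{-u}$, every eigenvalue of $Z$ lies within
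$$C\big(\sqrt{v\sigma}(\log d)^{3/4}+v\sqrt u+R^{1/3}\sigma^{2/3}u^{2/3}+Ru\big) \tag{14}$$
of the spectrum of $Z_{\rm free}$.

**Lemma A.1 (Transfer).** Let $T(x)=A_0\otimes1+A_1\otimes x+A_2\otimes x^*$, where the $A_i$ are deterministic real matrices with dimensions and norms at most $N^C$. If $\|T(h)w\|\ge\|w\|$ for all $w$, then w.o.p. $\|T(H)w\|\ge(1-o(1))\|w\|$ for all $w$.

*Proof.* The free model of $H$ is $n^{-1/2}(s_{ij})$, with free standard semicircular entries. The covariance maps of its real and imaginary parts preserve scalars, and their cross-covariance vanishes. By the free Wick formula, these parts are free semicircular elements with variances $(1\pm1/n)/2$. So the free model is within $O(1/n)$ in norm of a standard circular element.

Apply (14) to $Z=\begin{pmatrix}I&T(H)\\T(H)^\top&0\end{pmatrix}$ with $u=n^{1/10}$. Here $\sigma\le N^C$ and $v,R\le N^Cn^{-1/2}$, so the error is $o(1)$.

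A number $z\ne1$ lies in the spectrum of such a block operator exactly when $z(z-1)$ lies in the spectrum of $T^*T$. So, up to $o(1)$ at the endpoints, the free spectrum avoids the interval $((1-\sqrt5)/2,1)$. The same then holds for $Z$, which proves the claim. ∎

Since $r^*\ell=0$, we have $h^j=\sum_{i=0}^j\ell^i(r^*)^{j-i}$, and so $\|h^j\|\le j+1$. For any vectors $x_0,\dots,x_N$, put
$$z_0=x_0,\qquad z_j=x_j-hx_{j-1}.$$
Then $x_j=\sum_{i\le j}h^{j-i}z_i$, so $\sum_j\|x_j\|^2\le(N+1)^4\sum_j\|z_j\|^2$. Transfer this inequality and apply it to $x_j=H^jx_0$. This proves Proposition 4.2(1).

**Lemma A.2 (Invariant cones).** For $\theta\in[0,1]$, put $F_\theta(x)=\theta\|x\|^2-\|r^*x\|^2$. Then $F_\theta(hx)\ge(1-\theta)F_\theta(x)$.

*Proof.* Let $y=r^*x$ and $w=\ell^*y$. Then
$$\|hx\|^2=\|x\|^2+2\operatorname{Re}\langle x,w\rangle+\|y\|^2,\qquad\|r^*hx\|^2=\|r^*y\|^2\le\|y\|^2-\|w\|^2.$$
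Hence $F_\theta(hx)\ge(1-\theta)F_\theta(x)+\|\theta x+w\|^2$. ∎

**Lemma A.3 (Ends of slow chains).** Fix $m\ge1$. With overwhelming probability, every slow chain satisfies $\|x_{N-i}\|\le2$ for $0\le i\le m$. Moreover, w.o.p. $|\langle a,b\rangle|=o(1)$ uniformly over $a\in\mathcal C(H)$ and $b\in\mathcal C(H^\top)$.

*Proof.* Put $\gamma=N^{-3/2}$ and $\omega_j=\prod_{i=j}^{N-1}(1-i\gamma)$. Then $\omega_0\le e^{-\sqrt N/3}$, while $\omega_j=1-o(1)$ for $j\ge N-m$. For arbitrary Fock space vectors $x_0,\dots,x_N$, with $z_j$ as above, define
$$\mathcal M=\sum_j\omega_j\|x_j\|^2,\qquad\mathcal E=\sum_j\omega_j\|z_j\|^2,\qquad Q^2=\|x_N\|^2+N^2\mathcal E.$$

The quadratic form $F_\theta$ has norm at most one, so
$$F_\theta(x_j-z_j)\le F_\theta(x_j)+\tfrac\gamma2\|x_j\|^2+\tfrac3\gamma\|z_j\|^2.$$
Combine this with Lemma A.2 at $\theta=(j-1)\gamma$ to get
$$\omega_jF_{j\gamma}(x_j)\ge\omega_{j-1}F_{(j-1)\gamma}(x_{j-1})+\tfrac\gamma2\omega_j\|x_j\|^2-\tfrac3\gamma\omega_j\|z_j\|^2.$$
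For $j=0$ the same inequality holds without the first term on the right. Summing yields
$$\omega_j\|r^*x_j\|^2+\frac\gamma2\sum_{i\le j}\omega_i\|x_i\|^2\le j\gamma\,\omega_j\|x_j\|^2+\frac3\gamma\mathcal E. \tag{15}$$

At $j=N$, this gives $\mathcal M\le6NQ^2$. For $j\ge N-m$, it gives $\|r^*x_j\|\le2N^{-1/4}(\|x_j\|+Q)$, and we also have $\|z_j\|\le2Q/N$. Now $x_{j+1}=\ell x_j+r^*x_j+z_{j+1}$, and $\ell$ is an isometry. Downward induction gives
$$\|x_{N-i}\|=\|x_N\|+o(Q)\quad(i\le m),\qquad\|x_N-\ell x_{N-1}\|=o(Q).$$
In particular,
$$\|x_{N-i}\|^2+N^{-2}\mathcal M\le(1+o(1))\big(\|x_N\|^2+N^2\mathcal E\big). \tag{16}$$

Take a second sequence $y_0,\dots,y_N$, and define $\mathcal M',\mathcal E',Q'$ using $h^*=r+\ell^*$. By symmetry, $\|y_N-ry_{N-1}\|=o(Q')$. The ranges of $\ell$ and $r$ are orthogonal, so $|\langle x_N,y_N\rangle|=o(Q^2+Q'^2)$. Hence
$$\|x_N\|^2+\|y_N\|^2+N^{-2}(\mathcal M+\mathcal M')\le(1+o(1))\big(\|x_N-y_N\|^2+N^2\mathcal E+N^2\mathcal E'\big). \tag{17}$$

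Pass to the variables $\sqrt{\omega_j}x_j$ and $\sqrt{\omega_j}y_j$. The left sides of (16) and (17) become diagonal forms with weights in $[N^{-2},3]$. The right sides are squared norms of linear pencils in $h,h^*$ with coefficients $O(N)$. After a diagonal rescaling, Lemma A.1 applies. So w.o.p. both inequalities hold with $H,H^\top$ in place of $h,h^*$.

For a slow chain, $\mathcal E\le e^{-\sqrt N/12}+4n^{-2/3}\mathcal M$. The resulting multiple of $\mathcal M$ is absorbed by the left side. So (16) gives $\|x_{N-i}\|\le1+o(1)$, and (17) gives $\|a-b\|^2\ge2-o(1)$. Apply the latter also to $-b$. ∎

Let $\tilde H$ have independent Gaussian entries of mean zero and variance $1/n$.

**Lemma A.4 (Few large singular values).** For every $\epsilon>0$ there is $m$ such that, for large $n$, the expected fraction of singular values of $H^m$ above $\epsilon$ is at most $\epsilon$. The same holds for $\tilde H^m$.

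*Proof.* For both matrices, the expected distribution of the squared singular values converges to the Fuss–Catalan law [21]. This is the vacuum distribution of $h^m(h^*)^m$ [22]. Let $P$ be the spectral projection of that operator for $[\epsilon^2,\infty)$.

A unit vector $a$ in the range of $P$ equals $h^mv$ with $\|v\|\le1/\epsilon$. Put $x=h^{m-1}v$, so that $a=\ell x+r^*x$. Iterating Lemma A.2 gives
$$\|r^*x\|^2\le\theta\|x\|^2+(1-\theta)^{m-1}\epsilon^{-2}.$$
Also $\|x\|\le1+\|r^*x\|$. With $\theta=m^{-1/2}$, it follows that $|\langle a,\Omega\rangle|\le\|r^*x\|\to0$ as $m\to\infty$, uniformly in $a$. Thus $\|P\Omega\|\to0$. ∎

**Lemma A.5 (No localization).** For every $\epsilon>0$ there is $M=M(\epsilon)$ with the following property. For each fixed $m$, w.o.p., in every slow chain and for every $0\le i\le m$, the coordinates of $x_{N-i}$ of modulus above $M/\sqrt n$ have total Euclidean norm at most $\epsilon$.

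*Proof.* Choose $\epsilon_1>0$ with $12\sqrt{\epsilon_1}+5\epsilon_1\le\epsilon$, and take the corresponding $m_1$ from Lemma A.4. Let $\varphi$ equal zero on $[0,\epsilon_1^2]$, equal one on $[4\epsilon_1^2,\infty)$, and be linear in between. Put $P=\varphi\big(H^{m_1}(H^{m_1})^\top\big)$.

By Lemma A.3, $x_{N-i}=H^{m_1}v+o(1)$ with $\|v\|\le2$. So $\|(I-P)x_{N-i}\|\le5\epsilon_1$.

The matrix $\mathbb EP^2$ commutes with all signed permutations. It is therefore a scalar, and that scalar is at most $\epsilon_1$. On $\{\|H\|\le3\}$, the map $H\mapsto P$ is $C(\epsilon_1)$-Lipschitz in the Frobenius norm. For a fixed unit vector $s$, Markov's inequality and (8) give
$$\mathbb P\big(\|H\|\le3,\ \|Ps\|>3\sqrt{\epsilon_1}\big)\le2e^{-c(\epsilon_1)n}.$$
Take a union bound over $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\beta n\rfloor$, with $\beta=\beta(\epsilon_1)$ small. Then w.o.p. $\|Ps\|\le6\sqrt{\epsilon_1}$ for every unit $s$ with at most $\beta n$ nonzero entries.

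For such $s$ we obtain $|\langle s,x_{N-i}\rangle|\le\epsilon$. At most $4n/M^2$ coordinates of $x_{N-i}$ exceed $M/\sqrt n$ in modulus, so $M=2/\sqrt\beta$ works. ∎

Taking $\epsilon=1/2$, we obtain an absolute constant $c_1>0$ such that w.o.p.
$$\|a\|_1\ge2c_1\sqrt n\qquad\text{for all }a\in\mathcal C(H). \tag{18}$$

**Lemma A.6 (No gaps).** There is an absolute constant $c_0>0$ such that w.o.p. every $a\in\mathcal C(H)$ has fewer than $n/3$ coordinates of modulus at most $c_0/\sqrt n$.

*Proof.* We use a standard property of a uniformly random subspace of $\mathbb R^d$ of dimension at most $d/10$. For an absolute $c_2\in(0,1)$ and large $d$, with probability at least $1-e^{-c_2d}$, all its vectors satisfy
$$\|y_J\|\ge c_2\|y\|\qquad\text{whenever }|J|\ge d/4. \tag{19}$$
To see this, realize the subspace as the range of a standard Gaussian matrix. Its norm is at most $3\sqrt d$ except with exponentially small probability. On that event, a net argument shows that the rows in $J$ have least singular value below $s\sqrt d$ with probability at most $(C/s)^{d/10}(Cs)^{d/4}$. Choose $s$ small and sum over $J$.

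Put $c_0=\min(c_1c_2/10,1/50)$, and take $m$ from Lemma A.4 with $\epsilon=c_0$. Call $u=(u_0,\dots,u_m)\in(\mathbb R^n)^{m+1}$ *gapped* if
$$\|u_0\|\le2\sqrt n,\qquad\|u_m\|\le\sqrt n,\qquad\|u_m\|_1\ge c_1n,$$
and at least $n/3$ coordinates of $u_m$ have modulus at most $c_0$. Let $\chi(s)=\sqrt{1+s^2}-1$, so that $\min(s^2,1)/3\le\chi(s)\le s^2/2$. Define
$$\Psi(H,u)=\frac1n\sum_{j=1}^m\sum_{i=1}^n\chi\big((u_j-Hu_{j-1})_i\big).$$

*Step 1: the Gaussian case.* We claim that, for a small constant $\phi>0$, with probability at least $1/2-o(1)$ every gapped $u$ has $\Psi(\tilde H,u)\ge\phi$.

For an index set $S$ with $|S|\le3\phi n$, let $E_S$ be the span of two families of vectors. The first consists of the left singular vectors of $\tilde H^m$ with singular values above $c_0$. The second consists of the vectors $\tilde H^je_i$ with $i\in S$ and $0\le j<m$.

By Lemma A.4 and Markov's inequality, with probability at least $1/2$ all these spaces have dimension at most $(2c_0+3m\phi)n\le|S^c|/10$. Conjugation by rotations that fix every $e_i$, $i\in S$, preserves the law of $\tilde H$. So the projection of $E_S$ onto $\mathbb R^{S^c}$ has a rotation-invariant law. For small $\phi$, a union bound over $S$ shows that with probability at least $1/2-o(1)$ all these projections satisfy (19), and $\|\tilde H\|\le3$.

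On this event, suppose that a gapped $u$ has $\Psi(\tilde H,u)<\phi$. Put $z_j=u_j-\tilde Hu_{j-1}$, and let $S$ be the set of coordinates at which some $z_j$ exceeds one in modulus. Then $|S|\le3\phi n$ and $\|(z_j)_{S^c}\|^2\le3\phi n$. Since $u_m=\tilde H^mu_0+\sum_j\tilde H^{m-j}z_j$, for small $\phi$ we get
$$\operatorname{dist}(u_m,E_S)\le\big(2c_0+m3^m\sqrt{3\phi}\big)\sqrt n\le3c_0\sqrt n.$$
Let $y$ be the restriction to $S^c$ of the point of $E_S$ nearest to $u_m$. Then
$$\|y\|\ge(c_1-\sqrt{3\phi}-3c_0)\sqrt n\ge c_1\sqrt n/2.$$
Let $J$ consist of the indices outside $S$ at which $u_m$ has modulus at most $c_0$. Then $|J|\ge n/4$ and $\|y_J\|\le4c_0\sqrt n<c_2\|y\|$. This contradicts (19) and proves the claim.

*Step 2: replacement.* Choose $0<\epsilon\le c_1/2$ with $41m\epsilon^2<\phi/4$, and take $M(\epsilon)$ from Lemma A.5. Let $\mathcal U$ be the set of gapped $u$ with all coordinates in $\epsilon\mathbb Z\cap[-M,M]$. It has at most $e^{Cn}$ elements. If it is empty, Step 3 already finishes the proof. Otherwise put $\Phi(H)=\min_{u\in\mathcal U}\Psi(H,u)$.

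The function
$$\Phi_\vartheta(H)=-\frac1{\vartheta n}\log\sum_{u\in\mathcal U}e^{-\vartheta n\Psi(H,u)}$$
is within $C/\vartheta$ of $\Phi$. Each matrix entry occurs in only $m$ terms of $n\Psi$, and $\chi$ has bounded first three derivatives. So the third derivative of $\Phi_\vartheta$ in any one entry is at most $C(\vartheta)/n$ in modulus.

Replace the entries of $H$ by those of $\tilde H$ one at a time. The first two moments match, and the third absolute moments are $O(n^{-3/2})$. Taylor's formula gives
$$|\mathbb E\Phi_\vartheta(H)-\mathbb E\Phi_\vartheta(\tilde H)|\le C(\vartheta)n^{-1/2}.$$
Let $n\to\infty$ and then $\vartheta\to\infty$. By Step 1, $\mathbb E\Phi(H)\ge\phi/2-o(1)$. Since $\Phi$ is $mM$-Lipschitz, (8) gives $\Phi(H)\ge\phi/4$ w.o.p.

*Step 3: conclusion.* Suppose that the endpoint of a slow chain violates the lemma. Obtain $u_j$ from $\sqrt n\,x_{N-m+j}$ by setting the coordinates of modulus above $M$ to zero and rounding the others towards zero to $\epsilon\mathbb Z$. By Lemma A.5, this moves each vector by at most $2\epsilon\sqrt n$.

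Lemma A.3 and (18) show that $u\in\mathcal U$. Also $\|u_j-Hu_{j-1}\|\le9\epsilon\sqrt n$. So $\Phi(H)\le41m\epsilon^2<\phi/4$, contradicting Step 2. ∎

*Proof of Proposition 4.2(2).* The matrices $H$ and $H^\top$ have the same law, so the preceding lemmas apply to both. By Lemma A.6, there are at least $n/3$ coordinates at which both $|a_i|$ and $|b_i|$ exceed $c_0/\sqrt n$. Hence $\sum_i|a_ib_i|\ge c_0^2/3$.

By Lemma A.3, $\sum_ia_ib_i=o(1)$. So each of the two sets $J$ satisfies
$$\|b_J\|\ge\sum_{i\in J}|a_ib_i|\ge c_0^2/7.$$
Apply Lemma A.5 with $\epsilon=c_0^2/14$. The coordinates of $b_J$ of modulus at most $M/\sqrt n$ have squared norm at least $3\epsilon^2$. Therefore
$$\|b_J\|_1\ge3\epsilon^2\sqrt n/M\ge(3\epsilon^2/M)\|b\|_1.$$
Take $c_*=\min(1/2,\ c_0^2/3,\ 3\epsilon^2/M)$. ∎
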